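# Planar Herding Without Crowding: The Capacity of a Single Herder

Claude

*Autonomous unpublished manuscript*

**Abstract.** A herder of speed at most $V$ repels identical, non-interacting planar evaders by an inverse square law of strength $k$. It is asked how many evaders it can keep forever in a disc of radius $L$, at mutual distances at least $\delta$, without retreating to infinity. Let $\rho=\sqrt{k/V}$ and assume $\delta\le\rho\le L$. It is shown that no strategy holds more than a constant multiple of $L^2(V/k)^{1/4}\delta^{-3/2}$ evaders, although the disc has room for about $(L/\delta)^2$. As $L/\rho\to\infty$, this bound is attained up to a factor $(L/\delta)^{o(1)}$ by a periodic herder path. The herd then follows an asymptotically stable limit cycle, whose basin can be reached from any initial state with distinct positions. The same exponent governs limit sets. Under a periodic herder, every compact invariant set of the period map has Hausdorff dimension less than $3/2$, and attractors of dimension arbitrarily close to $3/2$ occur.

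## I. Introduction

Singh and Chakraborty [1] showed that one herder, moving on a circle or a spiral, can gather any number of suitably placed evaders that flee from it according to an inverse square law. On their stable limit cycle, all evaders have the same radius and the same phase. The herd is therefore compressed into a single moving point, which animals, people and robots cannot tolerate. It is natural to ask whether this collapse is caused by the choice of path or by the repulsion law, and how large a herd a better path can keep apart.

Herding under inverse square repulsion by several robots was studied in [2]. Single-herder controllers were designed in [3], and controllability for one driver and one evader in a second-order model was proved in [4]. In [5] and [6], collisions are prevented by adding a repulsion between the evaders. Scaling laws for the number of herders needed to confine diffusing targets were found numerically and heuristically in [7], without a spacing requirement. Confinement and steering of a continuum by one repelling agent were analyzed in [8], [9]. We know of no earlier bound on the number of evaders that the herder alone can keep apart.

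We keep the model of [1] and bound the herder's speed by $V$. At the distance $\rho=\sqrt{k/V}$, an evader flees exactly as fast as the herder can run. Let $L$ be the radius of the pen and $\delta$ the required spacing, with $\delta\le\rho\le L$. We prove the following.

1. A herder circling at constant angular velocity keeps at most two evaders bounded and apart.
2. A herder that does not retreat to infinity holds at most $C(L/\rho)^2(\rho/\delta)^{3/2}$ evaders, whatever its path or feedback law.
3. For every $\epsilon\in(0,1/2)$ and all sufficiently large $L/\rho$, a periodic path holds at least $c_\epsilon(L/\rho)^2(\rho/\delta)^{3/2-\epsilon}/\log^2(L/\rho)$ evaders on an asymptotically stable limit cycle. Its basin can be reached from any distinct initial positions. The spacing is guaranteed after a transient.
4. The Hausdorff dimensions of compact invariant sets of periodic herders have supremum $3/2$, and the supremum is not attained.

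Several ideas come from elsewhere. The use of one fast agent to imitate a distribution of repelling sources is taken from [8], [9]. The number $3/2$ is a Lyapunov dimension, and it is classical that such a quantity bounds the dimension of an invariant set of a fixed map [10], [11]. Item 2 needs a different argument, because the path is arbitrary and the evaders are compressed at different rates. Our construction uses symbolic dynamics in a limit of strong stretching, in the spirit of [12], and Newhouse's mechanism of creating sinks at a fold [13].

## II. Preliminaries and Problem Formulation

### A. Evader Kinematics

A *herder path* is a Lipschitz curve $p(t)\in\mathbb R^2$ with $|\dot p|\le V$. A periodic herder path is called a *patrol*. The evaders $z_1,\dots,z_n\in\mathbb R^2$ start at points other than $p(0)$ and obey

$$\dot z_i=k\,f(z_i-p(t)),\qquad f(z)=\frac{z}{|z|^3}.\tag{1}$$

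A change of time unit makes $k=1$, which we assume in all proofs. Multiplying lengths by $\alpha$ and times by $\alpha^3$ preserves (1) and divides speeds by $\alpha^2$. We may therefore also give $V$ any convenient value without changing $L/\rho$ or $\delta/\rho$.

### B. Problem Formulation

**Definition 1.** A herder path *holds* the evaders if $\liminf_{t\to\infty}|p(t)|<\infty$ and, for all sufficiently large $t$,

$$|z_i(t)|\le L\ \text{ for all } i,\qquad |z_i(t)-z_j(t)|\ge\delta\ \text{ for all } i\ne j.$$

The condition on $p$ excludes a herder who runs away and leaves the evaders at rest.

**Problem 1.** Find the largest number $n_{\max}$ of evaders that can be held, over all herder paths and initial positions.

**Theorem 2.** *Let $0<\delta\le\rho\le L$, where $\rho=\sqrt{k/V}$.*

1. *With $C_0=12000$, one has $n_{\max}\le C_0\,(L/\rho)^2(\rho/\delta)^{3/2}$.*
2. *For each $\epsilon\in(0,1/2)$ there are $c_\epsilon>0$ and $L_\epsilon\ge2$, depending only on $\epsilon$, with the following property. If $L\ge L_\epsilon\rho$ and*
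$$n\le c_\epsilon\,\frac{(L/\rho)^2}{\log^2(L/\rho)}\Big(\frac\rho\delta\Big)^{3/2-\epsilon},$$
*then there is a patrol inside the pen for which (1) has an asymptotically stable periodic solution satisfying $|z_i|<L$ and $|z_i-z_j|\ge2\delta$, $i\neq j$, at all times.*
3. *In the setting of part 2, let the herder and the $n$ evaders start at any distinct points of the plane. Then some herder path joins that patrol in finite time and makes the herd converge to that periodic solution.*

In particular, as $L/\rho\to\infty$, uniformly in $\delta\le\rho$,

$$n_{\max}=L^2\,(V/k)^{1/4}\,\delta^{-3/2}\,(L/\delta)^{o(1)}.$$

Part 1 is proved in Section III, part 2 in Sections IV and V, and part 3 in Appendix A.

### C. Exposure

For a solution $z$ of (1), put $r=|z-p|$ and $\hat e=(z-p)/r$. Its *exposure* is the dimensionless quantity

$$s(t)=\int_0^t k\,r(\tau)^{-3}\,d\tau .$$

Let $\Phi_t$ be the flow map $z(0)\mapsto z(t)$.

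**Lemma 3.** *For every herder path the following hold.*

1. *$r(t)\ge\min\{r(t_0),\rho\}$ for $t\ge t_0$, and $r(t)\ge\rho/2$ for all large $t$. In particular, solutions exist for all $t\geq 0$.*
2. *$\det D\Phi_t=e^{-s(t)}$, and $e^{-2s(t)}|v|\le|D\Phi_t\,v|\le e^{s(t)}|v|$ for every vector $v$.*
3. *Two distinct solutions $z,z'$ with exposures $s,s'$ satisfy*
$$\left|\log\frac{|z(t)-z'(t)|}{|z(0)-z'(0)|}\right|\le4\big(s(t)+s'(t)\big).$$

*Proof.* Almost everywhere $\dot r\ge r^{-2}-V$. The right side is positive for $r<\rho$ and at least $3V$ for $r\le\rho/2$. This gives part 1. Next,

$$Df(z-p)=r^{-3}\,(I-3\hat e\hat e^{T})\tag{2}$$

is symmetric with eigenvalues $r^{-3}$ and $-2r^{-3}$, which gives part 2. Finally, if $|u|\le|v|$, then

$$|f(u)-f(v)|\le\frac{|u-v|}{|v|^3}+|u|\big(|u|^{-3}-|v|^{-3}\big)\le\frac{4|u-v|}{|u|^3},$$

which gives part 3. ∎

### D. Circular Pursuit

The collapse found locally in [1] affects every bounded trajectory.

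**Proposition 4.** *If $p(t)=R(\cos\omega t,\sin\omega t)$ with $R,\omega>0$, then every bounded solution of (1) converges to one of at most two periodic solutions. Hence this path holds at most two evaders, for any $L,\delta>0$.*

*Proof.* In the frame rotating with the herder, (1) is autonomous and has divergence $-r^{-3}<0$. By [1, Sec. V], its equilibria correspond to positive roots of $\xi^3-R^2\xi+k/\omega$, so there are at most two.

The limit set of a bounded solution is compact and invariant, and it avoids the herder by Lemma 3. If $|z|\ge R$ and $z\ne p$, then $z\cdot(z-p)>0$, so $|z|$ increases strictly. Considering a point of maximal norm, we see that the limit set lies in the open disc $|z|<R$, where the field is smooth. By the Poincaré–Bendixson theorem, it is an equilibrium or contains a simple closed curve made of orbits. Such a curve would enclose an invariant region, which is impossible with negative divergence. ∎

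## III. An Upper Bound for Every Herder Path

We assign to each evader a set of initial positions that is later compressed onto it. Each set is defined at that evader's own stopping time, and the main point is that the sets are nevertheless disjoint. The result holds on a finite time interval.

**Theorem 5.** *Let $R=\min\{L,\rho\}$, $0<\delta\le R$ and $S=\frac12\log(R/\delta)$. Suppose that $|z_i(0)|\le L$, $r_i(0)\ge\rho/2$ and $s_i(T)\ge S$ for all $i$. If $|z_i-z_j|\ge\delta$ on $[0,T]$ for all $i\ne j$, then*

$$n\le C_0\,(L/R)^2(R/\delta)^{3/2}.$$

*Proof.* Take $\rho=1$ and put $\eta=1/100$. By Lemma 3, $r_i\ge1/2$ at all times. Define $T_i\le T$ by $s_i(T_i)=S$.

**Step 1: Backward trajectories.** Let $\zeta$ be a solution with $|\zeta(T_i)-z_i(T_i)|\le\eta\delta$, continued backward in time. Put $g=|\zeta-z_i|$ and $u=S-s_i(t)$. As long as $g\le2\eta$, every point of the segment from $z_i$ to $\zeta$ has distance between $(1-2g)r_i$ and $(1+2g)r_i$ from the herder. By (2),

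$$\frac{dg}{du}\le\frac{2g}{(1-2g)^3}\le\frac{2g}{1-6g}.$$

Integration gives $ge^{-6g}\le\eta\delta e^{2u}$. Since $\delta e^{2u}\le R\le1$ and $e^{12\eta}<2$, the value $g=2\eta$ is never reached. Thus $\zeta$ exists on $[0,T_i]$, and

$$g\le2\eta\delta e^{2u}\le2\eta R.\tag{3}$$

The same distance bounds give $|\dot s_\zeta/\dot s_i-1|\le8g$. Therefore

$$|s_\zeta(t)-s_i(t)|\le\int_0^S16\eta\delta e^{2u}\,du\le8\eta,\qquad0\le t\le T_i.\tag{4}$$

**Step 2: Areas.** Let $E_i$ be the set of initial points $\zeta(0)$ of these solutions. By (3), it lies in the disc of radius $(1+2\eta)L$ about the origin. The map $\Phi_{T_i}$ takes it onto a disc of radius $\eta\delta$. By Lemma 3 and (4),

$$\operatorname{area}(E_i)\ge e^{S-8\eta}\,\pi\eta^2\delta^2=\pi\eta^2e^{-8\eta}R^{1/2}\delta^{3/2}.$$

**Step 3: Disjointness.** Suppose that $\zeta(0)\in E_i\cap E_j$ with $i\ne j$ and $T_i\le T_j$. Applying (4) to both evaders at time $T_i$ gives $s_j(T_i)\ge S-16\eta$. Then (3), applied to evader $j$, gives

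$$|z_i(T_i)-z_j(T_i)|\le\eta\delta+2\eta\delta e^{32\eta}<\delta,$$

which contradicts the hypothesis.

Adding the areas yields $n\le(1+2\eta)^2e^{8\eta}\eta^{-2}L^2R^{-1/2}\delta^{-3/2}$. The constant is less than $12000$. ∎

*Proof of Theorem 2, part 1.* Suppose that the herd is held. The herder returns to a bounded set at arbitrarily late times and has bounded speed, so every exposure tends to infinity. Shift the origin of time so that the inequalities of Definition 1 and $r_i\ge\rho/2$ hold from time $0$ on. Now apply Theorem 5. ∎

## IV. Herding in a Single Cell

Theorem 5 is tight only if the flow almost always stretches and compresses at the extreme rates allowed by Lemma 3. We construct a closed herder path that does this and returns a rectangle into itself. The herder wrinkles the rectangle, stretches the wrinkles by a large factor, and turns the result through a right angle.

### A. Realizable Maps

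A *push* is the flow map of a herder standing at a point $q$ for a time $t\geq0$:

$$P_{q,t}(z)=q+\big(1+3t|z-q|^{-3}\big)^{1/3}(z-q),\qquad z\ne q.\tag{5}$$

A *program* is a finite composition of pushes. A $C^1$ map on an open set is *realizable* if, on every compact subset, it is a $C^1$ limit of programs defined on that subset. Compositions of realizable maps are realizable. Travel between pushes is restored in Lemma 10.

**Lemma 6.** *The following maps are realizable:*

1. *all translations;*
2. *the linear maps $\exp\big(t(I-3\hat e\hat e^T)\big)$, for $t\ge0$ and $|\hat e|=1$;*
3. *the map $(x,y)\mapsto\lambda(y,-x)$, for some $\lambda>0$;*
4. *a smooth map $W=(X,Y)$ on $\{y>-1/4\}$ that commutes with translation by $(1,0)$, is bi-Lipschitz on $\{|y|\le1/8\}$, and satisfies $Y(0,0)=0<Y_x(0,0)$.*

*Proof.* Consider a finite sum $\sum_j a_jf(\cdot-q_j)$ with $a_j\ge0$. Perform the pushes $P_{q_j,a_jt/\nu}$ in turn, and repeat this $\nu$ times. As $\nu\to\infty$, the result converges in $C^1$ to the time-$t$ map of the sum, on compact sets whose trajectories avoid the $q_j$. This is the Lie–Trotter formula for the equation together with its variational equation. By continuous dependence, forward flows of local $C^1$ limits of such sums are realizable too.

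Parts 1 and 2 follow from the limits, as $R\to\infty$,

$$R^2f(z+R\hat e)\to\hat e,\qquad\tfrac12R^3\big(f(z+R\hat e)+f(z-R\hat e)\big)\to(I-3\hat e\hat e^T)z.$$

For part 3, let $\mathcal S$ be the set of matrices that have a realizable positive multiple. It is closed under products, and by part 2 it contains every symmetric positive definite matrix. Take two such matrices that do not commute, and form the polar decomposition $A_1A_2=OA_3$. The rotation $O=A_1A_2A_3^{-1}$ belongs to $\mathcal S$ and is not the identity. Deforming $A_1$ to $I$ shows that $\mathcal S$ contains all small rotations of one sign. Their powers give all rotations.

For part 4, consider

$$w(z)=\sum_{j\in\mathbb Z}f\big(z-(j,-\tfrac14)\big),\qquad y>-\tfrac14 .$$

The series converges locally uniformly with all derivatives. The field has period one in $x$, and its vertical component $w_2$ is positive. Each half-plane $y\ge y_0>-1/4$ is thus forward invariant, and $w$ is bounded and Lipschitz there. Hence its time-$\tau$ map is realizable, commutes with the unit translation, and is bi-Lipschitz on the strip.

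This map sends $(x,0)$ to a point of height $\tau w_2(x,0)+O(\tau^2)$. Since

$$w_2(0,0)\ge16,\qquad w_2(\tfrac12,0)\le\tfrac14\sum_j|j-\tfrac12|^{-3}<5,$$

the height is a nonconstant periodic function of $x$ for small $\tau>0$. Conjugate by a horizontal translation so that its derivative at $0$ is positive. Then compose with a vertical translation so that its value at $0$ vanishes. ∎

### B. The Stretch-and-Fold Map

We first fix some constants that depend only on $W$. Choose $a\in(0,1/8)$ with $Y_x(\cdot,0)>0$ on $[-2a,2a]$, and then $\gamma>0$ with $\pm Y(\pm a,0)>4\gamma$.

The maximum $Y_*$ of $Y(\cdot,0)$ is attained in $(2a,1-2a)$ and not at the endpoints of this interval. So there is an interval $[a_-,a_+]\subset(2a,1-2a)$ on which $Y(\cdot,0)>Y_*-\gamma/2$, with $Y_x(a_-,0)>0>Y_x(a_+,0)$. Define the *boxes*

$$B_j=[j-a,j+a]\times[-b,b]\quad(j\in\mathbb Z),\qquad B_*=[a_-,a_+]\times[-b,b].$$

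Distinct boxes are at distance at least $a$. For small enough $b\in(0,1/16)$ and $\kappa>0$, and all $|y|\le b$,

$$\pm Y(j\pm a,y)\ge4\gamma,\qquad Y_x\ge\kappa\ \text{ on }B_j,\tag{6}$$

$$|Y-Y_*|\le\gamma/2\ \text{ on }B_*,\qquad Y_x(a_-,y)\ge\kappa,\qquad Y_x(a_+,y)\le-\kappa.\tag{7}$$

For large $N$ and $|\theta|\le\gamma N$, put

$$F_\theta(z)=\Big(NY(z)+\theta,\ -\frac{\lambda^3X(z)}{N^2}\Big).\tag{8}$$

This map is realizable. It consists of $W$, then $\operatorname{diag}\big((N/\lambda)^{-2},N/\lambda\big)$, then the map of Lemma 6, part 3, and then a translation.

Let $A=1+\gamma+\sup_{|y|\le1/8}|Y|$, and set

$$Q=[-AN,AN]\times[-b,b],\qquad Q'=[-AN-1,AN+1]\times[-2b,2b].$$

Since $X-x$ is bounded on the strip, for large $N$ we have

$$F_\theta(Q')\subset[-(A-1)N,(A-1)N]\times[-b/2,b/2].\tag{9}$$

Put $\mathcal A=\{j\in\mathbb Z:|j|\le\gamma N\}$ and $j_*=\lfloor NY_*\rfloor$. Then $|\mathcal A|\ge\gamma N$, and $j_*\notin\mathcal A$ for large $N$ because $Y_*>4\gamma$. All boxes indexed by $\mathcal A\cup\{j_*,*\}$ lie in $Q$.

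**Definition 2.** A $C^1$ map $G=(G^{(1)},G^{(2)})$ on $Q$ is *$\theta$-admissible* if $|G-F_\theta|\le N^{-3}$ and $\|DG-DF_\theta\|\le N^{-3}$ on $Q$.

In the rest of this section, $N$ exceeds a constant that depends only on the choices made above.

**Lemma 7.** *There is $\Lambda\ge1$, independent of $N$, such that every admissible $G$ satisfies $G(Q)\subset\operatorname{int}Q$, $|\det DG|<1$, and*

$$(\Lambda N)^{-2}|z-z'|\le|G(z)-G(z')|\le\Lambda N|z-z'|.\tag{10}$$

*If two orbits $(z_t)_{t\in\mathbb Z}$ and $(z'_t)_{t\in\mathbb Z}$ of $G$ lie in distinct boxes at some time $t$ with $-m\le t<2m$, then*

$$|z_0-z_0'|\ge a(\Lambda N)^{-2m}.\tag{11}$$

*Proof.* The inclusion follows from (9). Also $\det DG=\lambda^3N^{-1}\det DW+O(N^{-2})$. The map $F_\theta$ satisfies bounds of the form (10) because $W$ is bi-Lipschitz. They pass to $G$, with a larger $\Lambda$, because $G-F_\theta$ is $N^{-3}$-Lipschitz on the convex set $Q$. For (11), start from $|z_t-z'_t|\ge a$. Iterate the upper bound in (10) if $t\ge0$, and the lower bound if $t<0$. ∎

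Thus $3m$ symbols, with about $N$ choices each, are resolved at distance about $N^{-2m}$. This is the source of the exponent $3/2$.

### C. Stable Periodic Orbits

We use the Poincaré–Miranda theorem [14]. Let a continuous map send a product of $d$ compact intervals into $\mathbb R^d$. Suppose that, for each $i$, its $i$th component is nonnegative on one of the two faces normal to the $i$th axis and nonpositive on the other. Then the map has a zero.

Let $G$ be $\theta$-admissible, $z=(x,y)\in Q$ and $z'=(x',y')$. We need three sign rules.

- **(S1)** If $y'=\pm b$, then $G^{(2)}(z)-y'$ has sign $\mp$. This follows from (9).
- **(S2)** If $x=j\pm a$ for an integer $j$ and $|x'|\le\gamma N+1$, then $G^{(1)}(z)-x'$ has sign $\pm$. Indeed, (6) gives $\pm G^{(1)}(z)\ge3\gamma N-1$.
- **(S3)** If $z\in B_*$, $z'\in B_{j_*}$ and $\theta=\pm\gamma N$, then $G^{(1)}(z)-x'$ has sign $\pm$. Indeed, (7) gives $|G^{(1)}(z)-x'-\theta|\le\gamma N/2+3$.

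**Lemma 8.** *For every admissible $G$ and every sequence $(j_t)\in\mathcal A^{\mathbb Z}$, there is an orbit with $z_t\in B_{j_t}$ for all $t\in\mathbb Z$.*

*Proof.* For a periodic sequence, solve the cyclic system $G(z_t)-z_{t+1}=0$ on the product of the boxes. Pair the first component with $x_t$ and the second with $y_{t+1}$. Rules (S2) and (S1) give the required signs. A general sequence is a pointwise limit of periodic ones, and compactness finishes the proof. ∎

To obtain a stable orbit, we send it once through the fold $B_*$ and tune $\theta$. The next lemma does this for several cells at once, allowing each cell to feel the parameters of the others.

**Lemma 9.** *Let $\mathcal I$ be a finite set. For $c\in\mathcal I$ and $\boldsymbol\theta\in[-\gamma N,\gamma N]^{\mathcal I}$, let $G_{c,\boldsymbol\theta}$ be $\theta_c$-admissible and depend continuously on $\boldsymbol\theta$ in $C^1(Q)$. For every $m\ge1$ there is a $\boldsymbol\theta$ such that each $G_{c,\boldsymbol\theta}$ has an asymptotically stable periodic orbit with at least $(\gamma N)^{3m}$ points, at mutual distances at least $a(\Lambda N)^{-2m}$.*

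*Proof.* **Step 1: The itinerary.** By de Bruijn's theorem [15], there is a finite word over $\mathcal A$ that contains every word of length $3m$ exactly once as a consecutive block. Prefix it with the letters $*,j_*$ and read the result cyclically. This gives a cyclic word $(j_t)$ of length $n_0\ge|\mathcal A|^{3m}$, with $j_0=*$ and $j_1=j_*$. Each added letter occurs only once, so all $n_0$ cyclic blocks of length $3m$ are distinct.

**Step 2: The sign of the trace.** Take any points $z_t\in B_{j_t}$ and any admissible $G$, and put

$$\Pi=DG(z_{n_0-1})\cdots DG(z_0).$$

We claim that $\operatorname{tr}\Pi>0$ if $x_0=a_-$, and $\operatorname{tr}\Pi<0$ if $x_0=a_+$.

Fix $\mu\in(0,1]$ with $\mu\sup_{|y|\le b}|Y_y|\le\kappa/2$, and consider the cone $\{v:v_1>0,\ |v_2|\le\mu v_1\}$. We have

$$DG\,v=\big(N(Y_xv_1+Y_yv_2),\,0\big)+O(N^{-2})|v|.$$

At a point where $\sigma Y_x\ge\kappa$, with $\sigma=\pm1$, the matrix $\sigma DG$ therefore preserves the cone and at least doubles $v_1$. By (6) and (7), the same is true of $\sigma\Pi$, where $\sigma=1$ if $x_0=a_-$ and $\sigma=-1$ if $x_0=a_+$.

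The induced map of the slope interval $[-\mu,\mu]$ has a fixed point. Hence $\sigma\Pi$ has an eigenvalue at least $2$. Since $|\det\Pi|<1$, its other eigenvalue has modulus less than $1/2$. The claim follows.

**Step 3: Solving the equations.** The unknowns are the points $z_{c,t}\in B_{j_t}$ and the parameters $\theta_c$. For each $c$, with $G=G_{c,\boldsymbol\theta}$, pair them with functions as follows.

| Unknown | Function | Opposite signs by |
|---|---|---|
| $y_{c,t+1}$ | $G^{(2)}(z_{c,t})-y_{c,t+1}$ | (S1) |
| $x_{c,t}$, $t\ne0$ | $G^{(1)}(z_{c,t})-x_{c,t+1}$ | (S2) |
| $\theta_c$ | $G^{(1)}(z_{c,0})-x_{c,1}$ | (S3) |
| $x_{c,0}$ | $\operatorname{tr}\Pi_c$ | Step 2 |

The Poincaré–Miranda theorem gives a common zero. In each cell this is a periodic orbit with $\operatorname{tr}\Pi_c=0$. Both multipliers then have modulus $|\det\Pi_c|^{1/2}<1$, so the orbit is asymptotically stable. The spacing follows from Step 1 and (11). ∎

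### D. Translation to a Herder Path

Choose $R_0$ so that $Q'$ lies in the disc $\Delta=\{|z|\le R_0-1\}$, and put $q=(R_0,R_0)$.

**Lemma 10.** *There are closed Lipschitz paths $\pi_\theta$ based at $q$, for $|\theta|\le\gamma N$, whose flow maps are within $\frac12N^{-3}$ of $F_\theta$ in $C^1(Q')$. They differ only in the duration of one stop, which is continuous in $\theta$. There are constants $V_1,T_1$ and $R_1\ge2R_0$, independent of $\theta$, such that the speeds are at most $V_1$ and the durations at most $T_1$. The paths, and all trajectories starting in $Q'$, stay in $\{|z|\le R_1\}$.*

*Proof.* Approximate $F_{-\gamma N}$ on $Q'$ by a program. Follow it by a push from $(-R,0)$ of duration $(\theta+\gamma N)R^2$. As $R\to\infty$, this push tends locally in $C^1$ to translation by $(\theta+\gamma N,0)$, uniformly in $\theta$. We obtain programs within $\frac14N^{-3}$ of $F_\theta$.

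Between two consecutive pushes, the image of $Q'$ is a closed topological disc. Its complement is connected and contains both standing points, so we can join them by a polygonal arc in that complement. Join $q$ to the first standing point in the same way. By (9), the final image lies in $Q$ for every $\theta$, so we return from $(-R,0)$ to $q$ along an arc outside $Q'$.

These finitely many arcs do not depend on $\theta$. As the speed along them tends to infinity, their flow maps tend to the identity in $C^1$ near the corresponding images. A large enough speed $V_1$ gives the stated accuracy. The remaining bounds follow by compactness. ∎

## V. Herding in Multiple Cells

*Proof of Theorem 2, part 2.* Fix $N$ so large that Section IV applies and

$$(\gamma N)^3\ge(\Lambda N)^{3-2\epsilon}.\tag{12}$$

From now on, constants depend only on $\epsilon$. By scaling, it suffices to treat one value of $V$, which we choose below. We require $V\ge\max\{V_1,1\}$.

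**Step 1: The patrol.** Let $M\ge2$ be even, and put $\ell=\ell_0\log M$ with $\ell_0\ge12R_1$, so that $\ell\ge8R_1$. Place a cell $c+Q$ at each point of $\mathcal I=\ell\{0,\dots,M-1\}^2$. Since $M$ is even, the square grid graph with vertices $c+q$ has a Hamiltonian cycle. The herder starts at $q$ and runs along this cycle at speed $V$. At each vertex $c+q$ it performs the loop $c+\pi_{\theta_c}$.

**Step 2: Interference between cells.** Fix $c$, and let $d_c(t)$ be the distance from the herder to $c+\Delta$. Let $J_c$ be the part of one period spent outside the loop at $c$.

Every grid line has distance at least $R_0$ from $c$. A run along such a line, even an infinite one, therefore has

$$d_c\ge1,\qquad\int d_c^{-2}\,dt\le C/V.\tag{13}$$

This covers the two edges at $c+q$. Every other instant of $J_c$ belongs to the loop at some $c'\ne c$, or to an edge that leaves $c'+q$ and does not end at $c+q$. Such an edge has distance at least $\max\{\ell,|c-c'|-\ell\}\ge|c-c'|/2$ from $c+q$. Since $\ell\ge8R_1$, in both cases $d_c\ge|c-c'|/4\geq1$. Hence

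$$\int_{J_c}d_c^{-2}\,dt\le\frac CV+16(T_1+\ell)\sum_{c'\ne c}|c-c'|^{-2}\le\frac CV+\frac{C\log M}{\ell}=\frac CV+\frac C{\ell_0}.\tag{14}$$

During $J_c$, both the field in (1) and its derivative are bounded by $2d_c^{-2}$ on $c+\Delta$. Choose $V$ and $\ell_0$ so large that the right sides of (13) and (14) are at most $b/3$. The flows before and after the loop at $c$ then keep points of $c+Q$ inside $c+Q'$. By Gronwall's inequality, they are within $O(V^{-1}+\ell_0^{-1})$ of the identity in $C^1(c+Q)$.

Let $\Phi$ be the period map, and put $G_{c,\boldsymbol\theta}(z)=\Phi(c+z)-c$. By Lemma 10, this map is $\theta_c$-admissible once $V$ and $\ell_0$ are large enough, independently of $M$, $c$ and $\boldsymbol\theta$. It is continuous in $\boldsymbol\theta$ in the $C^1$ norm. Fix such $V$ and $\ell_0$, with $V$ also so large that

$$2\rho=2V^{-1/2}\le a(\Lambda N)^{-34}.\tag{15}$$

**Step 3: Spacing at all times.** Apply Lemma 9, and put one evader at every point of every resulting orbit. The evaders do not interact, so they form an asymptotically stable periodic solution of (1). Its period is $n_0$ times that of the patrol.

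By (10) and Lemma 3, the exposure of an evader during one patrol period is $-\log\det DG_{c,\boldsymbol\theta}\le4\log(\Lambda N)$. By Lemma 3, part 3, two evaders of the same cell are therefore at distance at least

$$a(\Lambda N)^{-2m-32}\tag{16}$$

at all times. Evaders of different cells are at distance at least $\ell-2R_1\ge1$, which exceeds (16).

**Step 4: Counting.** Given $\delta\le\rho$, let $m$ be the largest integer for which (16) is at least $2\delta$. By (15), $m\ge1$. By maximality and (15), $(\Lambda N)^{2m}\ge\rho/\delta$. So (12) shows that the number of evaders in each cell is at least

$$(\gamma N)^{3m}\ge(\Lambda N)^{2m(3/2-\epsilon)}\ge(\rho/\delta)^{3/2-\epsilon}.$$

The herder and all evaders stay in the open disc of radius $2M\ell$. Take the largest even $M$ with $2\ell_0M\log M\le L$. In the present units, $\rho$ and $\ell_0$ depend only on $\epsilon$. Thus, for $L/\rho$ large enough, the number of cells satisfies $M^2\ge c_\epsilon(L/\rho)^2/\log^2(L/\rho)$. For smaller $n$, omit some evaders. ∎

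## VI. Dimension of the Limit Sets

Under circular pursuit, the stable limit set is one point at each instant. We now determine how large a limit set can be for an arbitrary patrol.

**Theorem 11.** *Let $k,V>0$.*

1. *Let $\Phi$ be the period map of any patrol. Every compact set $\Gamma\subset\mathbb R^2\setminus\{p(0)\}$ with $\Phi(\Gamma)=\Gamma$ has Hausdorff dimension less than $3/2$.*
2. *For every $\epsilon\in(0,1/2)$, there are a patrol and a rectangle $Q$ such that $\Phi(Q)\subset\operatorname{int}Q$ and the attractor $\bigcap_{\nu\ge0}\Phi^\nu(Q)$ has Hausdorff dimension at least $3/2-\epsilon$.*

*Proof.* For part 1 we use the Douady–Oesterlé theorem [10]. Let a planar map be $C^1$ near a compact set and map that set onto itself, and let $\sigma_1\ge\sigma_2$ be the singular values of its derivative. If $\max\sigma_1\sigma_2^{\beta}<1$ on the set for some $\beta\in(0,1]$, then the set has Hausdorff dimension at most $1+\beta$.

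For the iterate $\Phi^\nu$, Lemma 3 gives

$$\sigma_1\sigma_2^{1/2}=(\sigma_1e^{-s})^{1/2}\le1.\tag{17}$$

Suppose that equality holds at a point of $\Gamma$. Then some tangent vector $v(t)$ grows at the maximal rate throughout $\nu$ periods. By (2), this forces $v\perp\hat e$ and $\dot v=r^{-3}v$. The direction of $v$ is then constant, and by continuity so is $\hat e$. The evader thus moves in a fixed direction at speed $r^{-2}$.

Trajectories from $\Gamma$ are uniformly bounded, so this speed has a uniform positive lower bound, and such motion cannot last for arbitrarily many periods. Hence (17) is strict on all of $\Gamma$ for some $\nu$. By compactness, $\max_\Gamma\sigma_1\sigma_2^{\beta}<1$ for some $\beta<1/2$. This proves part 1.

For part 2, choose $N$ as in (12) and repeat the loop $\pi_0$ of Lemma 10. Scaling adjusts its speed to $V$ and does not affect dimension. Before scaling, the period map is admissible. By Lemma 8, the attractor contains a set $\Gamma_0$ of points whose itineraries lie in $\mathcal A^{\mathbb Z}$ and exhaust it.

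Cover $\Gamma_0$ by countably many sets of small positive diameters $d_i$. Let $m_i$ be the largest integer with $d_i<a(\Lambda N)^{-2m_i}$. By (11), all points of $\Gamma_0$ in the $i$th set have the same symbols at the $3m_i$ times $-m_i\le t<2m_i$. The corresponding cylinders cover $\mathcal A^{\mathbb Z}$. The uniform product measure and (12) give

$$1\le\sum_i|\mathcal A|^{-3m_i}\le\sum_i(\Lambda N)^{-2m_i(3/2-\epsilon)}\le C\sum_id_i^{\,3/2-\epsilon}.$$

So $\Gamma_0$ has Hausdorff dimension at least $3/2-\epsilon$. ∎

## VII. Conclusion

A suitable patrol avoids the collapse of the herd to a point, but the inverse square law still limits how densely evaders can be kept. For $\delta\le\rho$ and $L/\rho\to\infty$, the capacity is $L^2(V/k)^{1/4}\delta^{-3/2}$ up to a factor $(L/\delta)^{o(1)}$. The patrols constructed here establish the exponents and are not practical designs: the constants are not optimized, and the size of the basin is not estimated. The exponent of $1/\delta$ at a fixed ratio $L/\rho$, and the necessity of the logarithmic loss, remain open.

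## Appendix A

**Proof of Theorem 2, part 3.** We use the units of Section V. Let $\mathcal C$ be the space of $n$-tuples of distinct points. Let $\mathcal Z\subset\mathcal C$ consist of the limits of configurations $\mathbf z^\nu$ such that $(\mathbf z^\nu,p^\nu)$ is reachable from the given initial state and $|p^\nu|\to\infty$. This set is closed in $\mathcal C$.

Using radial segments and a circular arc, the herder can travel between any two points of norm at least $R$ while displacing a bounded herd by $O(1/R)$. So, for a point of $\mathcal Z$, the sequence $p^\nu\to\infty$ may be prescribed freely. We first show that $\mathcal Z=\mathcal C$.

**Step 1: $\mathcal Z$ is nonempty.** Let the herder run at speed $V$ along a line that initially contains no evader. Write $z-p=(u,v)$ in coordinates along and across this line. Then $\dot u=u/r^3-V$ and $v(t)=e^{s(t)}v(0)$, with $v(0)\ne0$.

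If $r$ did not tend to infinity, then $s\to\infty$, because $\dot r$ is bounded. This would give $r\ge|v|\to\infty$, a contradiction. Hence $r\to\infty$, so $\dot u\to-V$ and $r$ grows linearly. Every evader therefore converges and has finite total exposure. The limits are distinct by Lemma 3, part 3.

**Step 2: Linear maps.** We claim that $E=\exp\big(t(I-3\hat e\hat e^T)\big)$ maps $\mathcal Z$ into itself for $t\ge0$. Put $\mu=e^{t/2}$, $\tau=(\mu^3-1)/3$ and

$$H=P_{\mu\hat e,\tau}\circ P_{-\hat e,\tau}.$$

By (5), the first push sends $0$ to $(\mu-1)\hat e$, and the second sends it back. Each gives exposure $\log\mu$, so $DH(0)=E$.

Enlarge both pushes by a factor $R$. Their composition is $RH(z/R)=Ez+O(1/R)$ for bounded $z$. Between the pushes, the herder follows a semicircle from $-R\hat e$ to $\mu R\hat e$. This takes time $O(R)$ at distance at least $R/2$ from the herd, so it displaces the herd by $O(1/R)$. The second push has derivative bounded independently of $R$ near the herd. Letting $R\to\infty$ proves the claim.

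Composing two such maps with perpendicular directions shows that every contraction $e^{-t}I$ also maps $\mathcal Z$ into itself.

**Step 3: Pushes.** Let $\mathcal Z_\infty\subset\mathcal C$ consist of the limits of $\boldsymbol\xi^\nu/\alpha_\nu$, where $\boldsymbol\xi^\nu\in\mathcal Z$ and $\alpha_\nu\to\infty$. It is closed in $\mathcal C$, and it is contained in $\mathcal Z$ by Step 2. To see that it is nonempty, take $\boldsymbol\xi\in\mathcal Z$ and choose $\hat e$ so that the points of $\boldsymbol\xi$ have distinct projections onto $\hat e^\perp$. Then $e^{-t}E\boldsymbol\xi$ tends to this projected configuration as $t\to\infty$.

Now let $\boldsymbol\xi\in\mathcal Z_\infty$, and let $q'$ be a point not occupied by $\boldsymbol\xi$. Choose a ray from $q'$ that misses $\boldsymbol\xi$. By (5), it also misses $P_{q',t}(\boldsymbol\xi)$. After lengths are divided by $\alpha_\nu$, the available speed is $V\alpha_\nu^2$. Let the herder come in from far away along the ray, stand at $q'$ for time $t$, and leave to infinity along the ray. In these units, the two runs displace the herd by $O(\alpha_\nu^{-2})$. The resulting configurations lie in $\mathcal Z/\alpha_\nu$ for large $\nu$, and they tend to $P_{q',t}(\boldsymbol\xi)$. Thus pushes map $\mathcal Z_\infty$ into itself.

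**Step 4: Moving one evader.** Consider a segment that starts at one evader and contains no other. Divide it into $\nu$ pieces of length $h$. A push from distance $h$ behind that evader, lasting $7h^3/3$, advances it by exactly $h$. The $\nu$ pushes together move the other evaders by $O(\nu h^3)$, which tends to zero. Any two configurations in $\mathcal C$ are joined by finitely many such segment moves. Since $\mathcal Z_\infty$ is nonempty and closed, $\mathcal Z_\infty=\mathcal Z=\mathcal C$.

**Step 5: Joining the patrol.** Let $\mathbf z^\star$ be the configuration of the stable periodic solution at the start of a period, when the herder is at $q$. Extend the herder's path backward along a grid line by $p(t)=q+(Vt,0)$ for $t\le0$.

By (13) and the choice of $V$, this run displaces an evader by at most $b/3$ while it stays in its rectangle $c+Q'$. So the backward solution from $\mathbf z^\star$ stays in these rectangles and has finite exposure. As $t\to-\infty$, it converges to some $\boldsymbol\xi$, which lies in $\mathcal C$ by Lemma 3. The same bounds show that the flow maps from time $-\nu$ to time $0$ are uniformly Lipschitz near $\boldsymbol\xi$.

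Since $\boldsymbol\xi\in\mathcal Z$, there are reachable states $(\mathbf z^\nu,p(-\nu))$ with $\mathbf z^\nu\to\boldsymbol\xi$. From such a state, the herder runs along the line and arrives at $q$ with the herd arbitrarily close to $\mathbf z^\star$. For large $\nu$, the herd is in the basin of the periodic solution, and the herder follows the patrol from then on. ∎
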